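# Defeasible Deontic Logic and a Linear-Time Fragment of Input/Output Logic: Translations and an Exponential Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Governatori, Olivieri, Rotolo and Scannapieco left open how their Defeasible Logic of obligations and permissions is connected with Input/Output Logic. We give an answer for finite rule sets with acyclic priorities, after correcting one proof condition. The logics are compared by the conclusions they draw from plain and modal facts, with modal atoms treated as propositional atoms on the input/output side. Every rule set translates in linear size into a *determinate system*: a set of input/output pairs over literals, guarded against deontic clashes, whose maximal consistent outputs agree on the observed atoms. Such systems can be evaluated in linear time. A converse translation exists exactly under one explicit condition, which is automatic if the observed atoms do not clash. It can be exponentially expensive: a policy on $n^2$ strong permissions has a determinate system of polynomial size, but needs defeasible rule sets of size $2^{n^{1/3-o(1)}}$. If no observed atom is ever left undecided, the converse translation exists and has polynomial size, and both formalisms select the best world of a conditionally lexicographic order.

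## 1. Introduction

A body of norms is applied to more than brute facts. A licence may be granted, an injunction issued or a duty waived, and the general norms must then say what else is obligatory or permitted. Governatori, Olivieri, Rotolo and Scannapieco [11] gave a Defeasible Deontic Logic (DDL) in which such inputs are stated as *modal facts*. The logic covers obligations, strong permissions, which come from permissive norms, and weak permissions, which come from refuting a prohibition.

Another major rule-based account of permission is Input/Output Logic (IOL) [17, 18, 19]. The authors of [11] describe the connection between the two logics as an open problem. They note that the languages differ, and that IOL derives pairs whereas DDL derives tagged literals. They also report knowing no other linear-time system of comparable power.

Earlier work bears on the problem in three ways:

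- Defeasible Logic is cumulative [5] and embeds into default logic and logic programming [1, 3]. These embeddings go in one direction only.
- Its variants and its syntactic features have been compared with one another [2, 15].
- Constrained IOL has been related to normal defaults [18] and, recently, to a preference-based deontic logic [22].

To our knowledge, it was not known which input/output systems can be expressed in DDL, or at what cost. We study these questions for the reusable throughput operation with a consistency constraint, treating modal atoms as propositional atoms. Throughout, DDL is the propositional logic of [11], which has no strict rules, with acyclic priorities and one necessary correction (Section 3.1).

**Codes and pairs.** Every DDL rule set translates in linear size into a determinate system, a kind of input/output system over literals that can be evaluated in linear time (Theorem 7). We identify exactly which determinate systems can be translated back (Theorem 12). All of them can if the observed modal atoms do not clash, for instance if they are all strong permissions.

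**Permissions and computation.** Even for strong permissions alone, determinate systems can be exponentially smaller than equivalent DDL rule sets (Theorem 17). The bound uses modal facts as inputs and needs no complexity assumption. It allows auxiliary atoms, priorities, defeaters and both preference operators, and it survives the addition of loop checking.

**Gaps and preferences.** Suppose that every observed modal atom is proved or refuted, whatever the facts. Then the two formalisms are polynomially equivalent in size (Theorem 19). Both amount to choosing the best world in a conditionally lexicographic order (Theorem 14).

Section 2 presents the ideas informally, and Section 3 defines the two logics. Section 4 contains the translations, and Section 5 determines their cost. Section 6 draws consequences for weak permission, and Section 7 reviews related work. The proofs of three technical lemmas and of the result on loop checking are in the Appendix.

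## 2. Three readings of a normative code

### 2.1 Rules, pairs and preferences

**Example 1 (Licence).** Trading is forbidden, and whoever is permitted to trade must report:
$$\Rightarrow_{\mathrm O}\neg\mathit{Trade},\qquad \mathrm P\mathit{Trade}\Rightarrow_{\mathrm O}\mathit{Report}.$$
Without facts, the prohibition is proved and the duty to report is refuted. The fact $\mathrm P\mathit{Trade}$ reverses both conclusions.

The same behaviour is obtained from four pairs, each applied unless its head is contradicted:
$$(\top,\neg\mathrm P\mathit{Trade}),\qquad(\neg\mathrm P\mathit{Trade},\mathrm O\neg\mathit{Trade}),$$
$$(\neg\mathrm P\mathit{Trade},\neg\mathrm O\mathit{Report}),\qquad(\mathrm P\mathit{Trade},\mathrm O\mathit{Report}).$$

It is also obtained from a preference. First prefer that there be no licence. If there is none, prefer the prohibition and then the absence of a duty to report. If there is one, prefer that duty.

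### 2.2 What rules cannot do, and what they do expensively

A derivation has a first observable conclusion, and further modal facts can remove that conclusion only by contradicting it. We will call such a conclusion an *anchor*.

**Example 2 (Linked activities).** Two activities are to be weakly permitted by default, but an injunction against either is to prohibit both. Neither weak permission can be an anchor, since each is lost through a fact about the other activity. It will follow that no DDL rule set behaves in this way.

Other policies have anchors but no short formulation.

**Example 3 (Appointments).** There are $n$ candidates and $n$ posts. Once the appointments already permitted suffice to fill all posts with distinct candidates, every appointment not expressly excluded becomes permitted.

DDL must test this condition by monotone reasoning on the permissions obtained so far. An input/output system can instead take a possibly incomplete snapshot of them, run a matching algorithm on it, and try again if it missed something. Different executions take different snapshots but reach the same verdict.

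## 3. Defeasible Deontic Logic and Input/Output Logic

### 3.1 Codes

The complement of a plain literal $l$ is ${\sim}l$. A *modal atom* is $\mathrm Ol$ or $\mathrm Pl$, and a *modal literal* is a modal atom or its negation. The complement of a modal literal $x$ is $\bar x$. We write $\Box l$ and $\neg\Box l$ for the conclusions $+\partial_\Box l$ and $-\partial_\Box l$ of [11].

Two modal atoms *clash* if one is $\mathrm Ol$ and the other is $\mathrm O{\sim}l$ or $\mathrm P{\sim}l$. A literal is *undecided* in a set if neither it nor its complement belongs to the set. We abbreviate $S\cup\{x\}$ to $S+x$.

**Definition 1 (Codes).** A *rule* has as antecedent a finite set of plain and modal literals. It has one of three forms:

- an obligation rule ($\Rightarrow_{\mathrm O}$) with head $c_1\otimes\dots\otimes c_i\odot c_{i+1}\odot\dots\odot c_k$, where $1\le i\le k$;
- a permission rule ($\Rightarrow_{\mathrm P}$) with head $c_1\odot\dots\odot c_k$;
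- a defeater ($\leadsto$) with head $c_1$.

A *code* $D$ is a finite set of rules with an acyclic superiority relation $>$.

A position $j$ in the head of a rule is an *occurrence* for the plain literal $c_j$. Positions $j\le i$ of obligation rules are *O-occurrences*. The remaining positions of obligation and permission rules are *P-occurrences*. Occurrences inherit $>$ from their rules.

The *size* $|D|$ counts the rules, the literals written in them, and the pairs $s>t$ of occurrences for complementary literals. It is at most quadratic in the size measure of [11].

Let $A$ be a consistent set of plain facts and $S$ any set of modal literals. An occurrence is *applicable* if:

- the plain literals of its antecedent are in $A$ and the modal ones are in $S$;
- $\mathrm Oc\in S$ and $c\notin A$ for each earlier O-occurrence, for a literal $c$, in the same head;
- $\neg\mathrm Pc\in S$ for each earlier P-occurrence, for a literal $c$, in the same head.

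It is *discarded* if one of these requirements on $A$ fails, or if $S$ contains the complement of a required modal literal.

**Definition 2 (Extension).** The proof conditions, evaluated at $A$ and $S$, are as follows.

- $\varphi_{\mathrm Ol}$: some O-occurrence for $l$ is applicable, and each occurrence for ${\sim}l$ is discarded or inferior to an applicable O-occurrence for $l$.
- $\varphi_{\mathrm Pl}$: some P-occurrence for $l$ is applicable, and each O-occurrence for ${\sim}l$ is discarded or inferior to an applicable occurrence for $l$.
- $\varphi_{\neg\mathrm Ol}$: all O-occurrences for $l$ are discarded, or some occurrence for ${\sim}l$ is applicable and all O-occurrences for $l$ superior to it are discarded.
- $\varphi_{\neg\mathrm Pl}$: all P-occurrences for $l$ are discarded, or some O-occurrence for ${\sim}l$ is applicable and all occurrences for $l$ superior to it are discarded.

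Let $F$ be a set of modal facts with no complementary or clashing pair. Put
$$\langle F\rangle=F\cup\{\neg v: v\text{ clashes with an atom }u\in F\}.$$
The *extension* $E_D(A,F)$ is the least set $E\supseteq\langle F\rangle$ that contains $x$ whenever $\bar x\notin\langle F\rangle$ and $\varphi_x$ holds at $E$.

These are Definitions 5–11 of [11], in the numbering of the arXiv version. We read clause (2) of its Definition 7 as referring to earlier positions, as the accompanying explanation does.

We also make one correction. In [11], a permission rule or defeater may defend an obligation against an opposing obligation, whereas $\varphi_{\mathrm Ol}$ admits only obligations as defenders. To see why a change is needed, take
$$r_1:\ \Rightarrow_{\mathrm P}p,\qquad r_2:\ \Rightarrow_{\mathrm O}\neg p,\qquad r_3:\ \Rightarrow_{\mathrm O}p,\qquad r_4:\ \Rightarrow_{\mathrm P}\neg p,$$
with $r_1>r_2>r_3>r_4$. The original conditions prove both $\mathrm Op$ and $\mathrm P\neg p$, contrary to the consistency asserted in Proposition 15 of [11]. We claim no novelty for the correction; compare the later system [21]. All codes constructed below have empty superiority, so the correction does not affect them.

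### 3.2 Operators

Fix a finite set $V$ of atoms for plain facts and a finite set $\Sigma$ of *observed* modal atoms. Let $N=|V|+|\Sigma|$. Codes may use other atoms freely. We consider only the modal atoms built on atoms that appear in the code or in $\Sigma$.

The *guard* of $u\in\Sigma$ is $\gamma(u)=\{\neg v:v\in\Sigma\text{ clashes with }u\}$. We put $\gamma(\neg u)=\emptyset$.

**Definition 3 (Operators).** A *state* is a set of $\Sigma$-literals that has no complementary pair and includes the guard of each of its members. A *world* is a state that decides every atom of $\Sigma$. A *situation* $(A,F)$ consists of a consistent set $A$ of literals over $V$ and a state $F$.

An *operator* $C$ assigns a state $C_A(F)$ to each situation. It is *gap-free* if all its values are worlds. A code $D$ *computes* $C$ if $C_A(F)$ is always the $\Sigma$-part of $E_D(A,F)$.

We omit $A$ when it is fixed. A union of states with no complementary pair is a state, and every state extends to a world by adding negative literals.

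DDL is sensitive to the absence of a plain fact. We therefore take an atom $[l]$ for each literal $l$ over $V$, and describe $A$ by
$$\hat A=\{[l]:l\in A\}\cup\{\neg[l]:l\notin A\}.$$

**Lemma 4.** *Let $D$ be a code, and fix $A$.*

1. *If $\varphi_u$ holds at $S$ and $\varphi_{\neg u}$ holds at $T$, then $S$ contains the complement of a member of $T$.*
2. *If $u$ and $v$ clash, then $\varphi_u$ implies $\varphi_{\neg v}$.*
3. *An extension has no complementary pair, and it contains $\neg v$ whenever it contains an atom clashing with $v$.*
4. *One monotone circuit of size $O(|D|+N)$, independent of $A$, computes all the conditions. Its inputs are the modal literals and the literals $[l],\neg[l]$.*

In particular, every code computes an operator.

### 3.3 Determinate systems

Let $G$ be a finite set of pairs of propositional formulas and $I$ a set of formulas. For $H\subseteq G$, the *reusable throughput* $\mathit{out}_3^+(H,I)$ is the least classically closed superset of $I$ that contains the head of a pair of $H$ whenever it contains its body [17].

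The *outfamily* consists of the sets $\mathit{out}_3^+(H,I)$ for which $H\subseteq G$ is maximal with consistent output. Its union is the *full join constrained output* [18].

Our propositional atoms are the members of $\Sigma$, the atoms $[l]$, and any auxiliary atoms. The input in situation $(A,F)$ is $\hat A\cup F$.

**Definition 5 (Determinate systems).** A *system* is a finite set of pairs $(B,x)$, where $B$ is a set of literals, read conjunctively, and $x$ is a literal. We require $\gamma(x)\subseteq B$ when $x$ is a $\Sigma$-literal. Its size is the number of literals written in it.

A system is *determinate* if, in each situation, the inclusion-maximal members of its outfamily contain the same $\Sigma$-literals. It then *computes* the map sending the situation to these literals, which are the $\Sigma$-literals of the full join constrained output.

A *run* starts from $\hat A\cup F$. Each step chooses a pair whose body is included in the current set and whose head is undecided, and adds that head. A run is *complete* if no further step is possible.

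**Lemma 6.** *The maximal members of the outfamily are exactly the classical closures of the results of complete runs. A complete run can be found in time linear in the size of the system and the input.*

Because of the guards, the $\Sigma$-part of every stage of a run is a state. Hence a determinate system computes an operator, and a single run evaluates it in linear time.

## 4. Translations between the two logics

### 4.1 From codes to pairs

**Theorem 7.** *The operator of a code $D$ is computed by a determinate system of size $O(|D|+N)$.*

*Proof.* Treat the gates of the circuit of Lemma 4(4), and the modal atoms outside $\Sigma$, as auxiliary atoms. Let $g_x$ be the gate computing $\varphi_x$. Take the following pairs:

- $(\{h_1,\dots,h_k\},g)$ for each gate $g=\bigwedge_i h_i$;
- $(\{h_i\},g)$ for each gate $g=\bigvee_i h_i$ and each $i$;
- $(\{u\},\neg v)$ for clashing modal atoms $u,v$;
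- $(\{g_{\neg u}\},\neg u)$ and $(\{g_u\}\cup\{\neg v:v\text{ clashes with }u\},u)$ for each modal atom $u$.

Fix a situation with extension $E$. Let $E^*$ consist of $\hat A\cup E$ and the gates true at that input. By Lemma 4(3), $E^*$ is consistent.

Every stage of a run is included in $E^*$, by induction. For gate pairs this follows from monotonicity, and for clash pairs from Lemma 4(3). If $\neg u$ is added through $g_{\neg u}$, then $u\notin F$, so $\neg u\in E$. If $u$ is added through $g_u$, then $\neg u\notin F$, and the body ensures that no atom clashing with $u$ is in $F$. Thus $\neg u\notin\langle F\rangle$ and $u\in E$.

Now let $S$ be the result of a complete run. A pair with body in $S$ and head in $E^*$ has its head in $S$, because $S\subseteq E^*$ cannot contain the complement. So $S$ includes $\langle F\rangle$ and all gates true at $S$.

Suppose $\varphi_x$ holds at $S$ and $\bar x\notin\langle F\rangle$. Then $x\in E$. If $x$ is negative, it follows that $x\in S$. If $x$ is positive, each $v$ clashing with it lies outside $F$ and satisfies $\varphi_{\neg v}$ by Lemma 4(2). Hence $\neg v\in S$ by the negative case, and again $x\in S$. By minimality, $E\subseteq S$. All complete runs therefore have modal part $E$. ∎

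### 4.2 From pairs to codes

A run may make choices about auxiliary atoms, and a code cannot imitate these choices. The converse translation therefore works with the operator itself.

**Definition 8.** Let $C$ be an operator. A $\Sigma$-literal $x$ is an *anchor* of a state $F$, for given $A$, if:

- $x$ is undecided in $F$ and $\gamma(x)\subseteq F$;
- $x\in C(F')$ for every state $F'\supseteq F$ with $\bar x\notin F'$.

We call $C$

- *cumulative* if $F\subseteq C(F)$, and $F\subseteq F'\subseteq C(F)$ implies $C(F')=C(F)$;
- *anchored* if every state $F$ with $C(F)\ne F$ has an anchor;
- *sceptical* if no clashing $u,v\in\Sigma$, both undecided in a state $F$, satisfy both $u\in C(F+\neg v)$ and $v\in C(F+\neg u)$.

Each condition is required for all $A$ and all states.

Scepticism says that two clashing claims cannot each succeed as soon as the other is waived.

**Lemma 9.** *Let $C$ be cumulative and anchored. Suppose every complete run of a system $G$ has two properties:*

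*(a) each $\Sigma$-literal added is an anchor of a state included in the current $\Sigma$-part;*

*(b) the final $\Sigma$-part has no anchor.*

*Then $G$ is determinate and computes $C$.*

*Proof.* The current $\Sigma$-part $X$ of a run from $F$ satisfies $F\subseteq X\subseteq C(F)$. Indeed, an added literal $x$ has $\bar x\notin X$, so (a) gives $x\in C(X)=C(F)$. At the end, (b) gives $X=C(X)=C(F)$. ∎

**Proposition 10.** *An operator is computed by a determinate system iff it is cumulative and anchored.*

*Proof.* Let a determinate system compute $C$, and take a complete run from $F$. Clearly $F\subseteq C(F)$. If $F\subseteq F'\subseteq C(F)$, repeat the run from $F'$, omitting steps whose heads are already present. The result is unchanged, so $C(F')=C(F)$.

If $C(F)\ne F$, let $x$ be the first $\Sigma$-literal added. Its guard is included in $F$. The earlier steps add only auxiliary literals, so they can be repeated from any state $F'\supseteq F$. If $\bar x\notin F'$, then $x$ is either present or can be added next. By determinacy, $x\in C(F')$. Thus $x$ is an anchor.

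Conversely, take all pairs $(\hat A\cup Q,x)$ such that $x$ is an anchor of $Q$ for $A$, and apply Lemma 9. ∎

To build codes we use circuits with gates $\wedge,\vee,\neg$ and an undefined constant $\bot$, evaluated in Kleene's strong three-valued logic. The inputs are the atoms $[l]$ and the members of $\Sigma$, and there is one output $f_u$ for each $u\in\Sigma$.

At a situation $(A,S)$, undecided inputs are undefined. Let $f_A(S)$ contain $u$ when $f_u$ is true and $\neg u$ when $f_u$ is false.

**Lemma 11.** *Let $C$ be cumulative. Suppose a three-valued circuit $f$ satisfies the following in every situation $(A,S)$:*

*(i) $f(S)$ is a state;*

*(ii) every literal of $f(S)$ undecided in $S$ belongs to $C(S)$;*

*(iii) there is such a literal if $C(S)\ne S$.*

*Then $C$ is computed by a code of size $O(|f|+N)$ without priorities, defeaters or chains.*

**Theorem 12.** *An operator is computed by a code iff it is sceptical and is computed by a determinate system. In particular, if no two atoms of $\Sigma$ clash, codes and determinate systems compute the same operators.*

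*Proof.* Let a code compute $C$. By Theorem 7, only scepticism needs proof. Suppose it fails at $F,u,v$, and let $E$ be the extension for $F+\neg u+\neg v$.

Build the extension for $F+\neg v$ one literal at a time, and stop just before $u$ is added. The extra fact $\neg u$ blocks no conclusion other than $u$. So this stage is included in $E$, and $\varphi_u$ holds at $E$. By symmetry $\varphi_v$ holds at $E$. This contradicts Lemma 4(1)–(3).

Conversely, let $C$ be sceptical and computed by a determinate system. It is cumulative and anchored by Proposition 10. Define
$$f_A(S)=\bigcup\{\gamma(x)+x:\ x\text{ is an anchor, for }A,\text{ of a state }Q\subseteq S\}.$$
This map is monotone in $S$. The guards in the union are included in $S$, so (ii) and (iii) of Lemma 11 follow from the properties of anchors.

For (i), the set $f(S)$ includes the guards of its members. Suppose it contains both $u$ and $\neg u$. Then $u$ is an anchor of some $Q_1\subseteq S$, and there are two cases.

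- *$\neg u$ is an anchor of some $Q_2\subseteq S$.* The state $Q_1\cup Q_2$ leaves $u$ undecided. So $C(Q_1\cup Q_2)$ contains $u$ and $\neg u$, which is impossible.
- *An atom $v$ clashing with $u$ is an anchor of some $Q_2\subseteq S$.* Since $\gamma(u)\cup\gamma(v)\subseteq S$, no atom clashing with $u$ or $v$ belongs to $S$. Hence $Q=(Q_1\cup Q_2)\setminus\{\neg u,\neg v\}$ is a state leaving $u$ and $v$ undecided. We have $Q_1\subseteq Q+\neg v$ and $Q_2\subseteq Q+\neg u$. So $u\in C(Q+\neg v)$ and $v\in C(Q+\neg u)$, contrary to scepticism.

It remains to compute $f$ by a circuit. Put
$$T_x=\bigvee_{(A,S):\,x\in f_A(S)}\ \bigwedge(\hat A\cup S),\qquad f_u=T_u\vee(\neg T_{\neg u}\wedge\bot).$$
By monotonicity, $T_x$ is true at $(A,S)$ iff $x\in f_A(S)$. So the formula is true if $u\in f_A(S)$, and undefined if $f_A(S)$ leaves $u$ undecided.

Suppose $\neg u\in f_A(S)$. A term of $T_u$ that is not false would come from a situation $(A,S')$ for which $S\cup S'$ is a state. Then $f_A(S\cup S')$ would contain $u$ and $\neg u$, contrary to (i). Thus $T_u$ is false, and so is $f_u$. Lemma 11 now applies. ∎

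Scepticism cannot be omitted in general. If $\Sigma=\{u,v\}$ with $u$ and $v$ clashing, the pairs $(\{\neg v\},u)$ and $(\{\neg u\},v)$ form a determinate system whose operator is not sceptical.

### 4.3 Codes without gaps

**Definition 13.** A *lexicographic tree* is a binary tree of states with root $\emptyset$. Worlds are leaves. Every other node $S$ has a *preferred literal* $x_S$, undecided in $S$, with $\gamma(x_S)\subseteq S$. Its better child is $S+x_S$, and its worse child is $S\cup\gamma(\bar x_S)\cup\{\bar x_S\}$.

Both children are states, and each world including $S$ includes exactly one of them. So every world occurs exactly once as a leaf. Of two worlds, the better is the one that takes the better child where their paths part. This defines a linear order.

**Theorem 14.** *For a gap-free operator $C$ the following are equivalent.*

1. *$C$ is computed by a code.*
2. *$C$ is computed by a determinate system.*
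3. *For each $A$ there is a lexicographic tree in which $C_A(F)$ is the best world including $F$, for every state $F$.*

*Proof.* Theorem 7 gives (1) ⇒ (2).

(2) ⇒ (1). By Theorem 12 it suffices to prove scepticism. Suppose it fails at $u,v$ and $F$, with $F$ maximal. Since $F$ is not a world, it has an anchor $x$. This is neither $u$ nor $v$, whose guards are not included in $F$. It is not $\neg u$, since $u\in C(F+\neg v)$, and similarly it is not $\neg v$. Hence $x$ belongs to both $C(F+\neg u)$ and $C(F+\neg v)$. By cumulativity, scepticism fails at $F+x$, a contradiction.

(2) ⇒ (3). At each node $S$ that is not a world, choose an anchor of $S$ as $x_S$. Let $W=C(F)$, and suppose a better world $W'\supseteq F$ parts from it at $S$. Then $x_S\in W'$ and $\bar x_S\in W$. The state $F\cup S$ is included in both worlds, so it omits $\bar x_S$. Therefore $x_S\in C(F\cup S)=W$, a contradiction.

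(3) ⇒ (2). Choosing the best world is cumulative. Given a state $F$ that is not a world, descend from the root for as long as a child is included in $F$. We stop at a node $S\subseteq F$ with $x_S$ undecided in $F$.

Let $F'\supseteq F$ be a state omitting $\bar x_S$. All worlds including $F'$ lie below $S$. One of them contains $x_S$, since $F'+x_S$ is a state. So the best of them contains $x_S$. Thus $x_S$ is an anchor of $F$, and Proposition 10 applies. ∎

A gap-free code therefore has a best-world semantics in the style of Hansson [12], although it need contain no priorities at all.

## 5. Computational results

We first show that the size of determinate systems is governed by the cost of finding one anchor.

**Definition 15.** A *selector* for $C$ is a Boolean circuit with gates $\wedge,\vee,\neg$ of fan-in at most two. It receives $A$ and the characteristic vector of a set $Q$ of $\Sigma$-literals, and has an output $\sigma_x$ for each $\Sigma$-literal $x$. If $Q$ is a state with $C_A(Q)\ne Q$, exactly one output is true, and its literal is an anchor of $Q$. Otherwise all outputs are false.

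**Theorem 16.** *A cumulative operator with a selector of size $s$ is computed by a determinate system of size $O(N(s+N))$. Conversely, the operator of a determinate system of size $m$ has a selector of size polynomial in $m+N$.*

*Proof.* For the second claim, check that $Q$ is a state, perform a complete run, and select the first $\Sigma$-literal added, if there is one. It is an anchor by the proof of Proposition 10. This polynomial-time procedure has circuits of polynomial size.

For the first claim, we build snapshots numbered $t=0,\dots,|\Sigma|$. An auxiliary atom $q_{t,x}$ records that snapshot $t$ has seen the $\Sigma$-literal $x$. An atom $d_t$ records that it has seen something new. For all $x$ and all $t\ge1$ take the pairs

- (S1) $(\emptyset,\ \neg q_{0,x})$;
- (S2) $(\{x\},\ q_{t,x})$;
- (S3) $(\{\neg q_{t-1,x},\,q_{t,x}\},\ d_t)$;
- (S4) $(\{d_t,\,\neg q_{t-1,x}\},\ \neg q_{t,x})$.

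For each $t\ge0$, add a fresh copy of the selector with inputs $q_{t,x}$ and $[l]$. A gate is an auxiliary atom, with one pair for each row of its truth table. Finally, add the pairs $(\gamma(x)+\sigma_{t,x},\ x)$, where $\sigma_{t,x}$ is the output of copy $t$. The system has the stated size. We check the hypotheses of Lemma 9.

At a stage with $\Sigma$-part $X$, let $Q_t$ be the set of those $x$ for which $q_{t,x}$ is present. Since $q_{t,x}$ can only come from (S2), we have $Q_t\subseteq X$. The input literals of copy $t$ that are present are true under the Boolean assignment $(A,Q_t)$. By induction on the gates, so are its gate literals that are present. Hence, if copy $t$ adds $x$, then $Q_t$ is a state and $x$ is an anchor of it. This is (a).

Now consider the end of a complete run. Call snapshot $t$ *full* if all the atoms $q_{t,x}$ are decided. Snapshot $0$ is full, with $Q_0=\emptyset$.

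Suppose snapshot $t-1$ is full and $Q_{t-1}\ne X$. Choose $x\in X\setminus Q_{t-1}$. By (S2), $q_{t,x}$ is decided. If it is true, (S3) yields $d_t$. If it is false, (S4) was used, and again $d_t$ is present.

It follows that (S4) forces $q_{t,y}$ to be decided for every $y\notin Q_{t-1}$. For $y\in Q_{t-1}$, (S4) is never available, and (S2) yields $q_{t,y}$. So snapshot $t$ is full and $Q_t\supseteq Q_{t-1}$. The inclusion is strict, because $d_t$ came from (S3).

Since $|X|\le|\Sigma|$, some full snapshot has $Q_t=X$. Its copy of the selector is completely evaluated. If $X$ had an anchor, that copy would enable a further step. This is (b). ∎

We can now formalise Example 3. Let $V=\emptyset$, and let $\Sigma_n$ consist of the atoms $\mathrm Pe$ for the $n^2$ edges $e$ of $K_{n,n}$. Put
$$M_n(F)=\begin{cases}F\cup\{\mathrm Pe:\neg\mathrm Pe\notin F\}&\text{if }\{e:\mathrm Pe\in F\}\text{ contains a perfect matching},\\ F&\text{otherwise.}\end{cases}$$

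We use a theorem of Cavalar, Göös, Riazanov, Sofronova and Sokolov [8, Theorem 1]: *every monotone circuit deciding whether a subgraph of $K_{n,n}$ contains a perfect matching has size at least $2^{n^{1/3-o(1)}}$.*

**Theorem 17.** *The operator $M_n$ is computed by a determinate system of size polynomial in $n$. It is also computed by a code, but every such code has size at least $2^{n^{1/3-o(1)}}$. The bound holds even for codes required only to derive the same atoms $\mathrm Pe$ as $M_n$, and only when all facts have the form $\mathrm Pe$.*

*Proof.* The operator $M_n$ is cumulative. When it adds anything to $F$, every undecided $\mathrm Pe$ is an anchor of $F$. Matching is decidable in polynomial time, so there is a selector of polynomial size. Theorem 16 gives the system. No two permissions clash, so Theorem 12 gives a code.

Let $D$ meet the weaker requirement. For a graph $z\subseteq K_{n,n}$, put $F_z=\{\mathrm Pe:e\in z\}$ and $E(z)=E_D(\emptyset,F_z)$. Then
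$$\langle F_z\rangle=\{\mathrm Pe,\ \neg\mathrm O\neg e:\ e\in z\}.$$
Every literal blocked by these facts belongs to the fixed set
$$Z=\{\neg\mathrm Pe,\ \mathrm O\neg e:\ e\in K_{n,n}\}.$$

Let $E'(z)$ be the least superset of $\langle F_z\rangle$ that contains $x$ whenever $x\notin Z$ and $\varphi_x$ holds at it. None of these steps is blocked, so $E'(z)\subseteq E(z)$. If $E(z)\cap Z=\emptyset$, the construction of $E(z)$ uses only such steps, and the two sets are equal.

If $z$ has a perfect matching, then $E(z)$ contains every $\mathrm Pe$. By Lemma 4(3) it is disjoint from $Z$, so $E'(z)$ also contains every $\mathrm Pe$. If $z$ has no perfect matching, some edge $e$ is missing from $z$, and $\mathrm Pe$ belongs to neither set. Hence
$$z\text{ has a perfect matching}\iff\Sigma_n\subseteq E'(z).$$

Put $m=|D|+n^2$. Membership in $\langle F_z\rangle$ is given by input variables and constants. The set $E'(z)$ is reached after $O(m)$ rounds of the monotone circuit of Lemma 4(4). So matching has a monotone circuit of size $O(m^2)$, and the cited theorem gives the bound. ∎

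One might suspect that the bound arises because DDL does not refute circular arguments. In the spirit of well-founded Defeasible Logic [16], define *loop checking* by adding the following closure condition to Definition 2. For a set $U$ of modal atoms disjoint from $F$, add $\neg U=\{\neg u:u\in U\}$ to $E$ whenever $\varphi_{\neg u}$ holds at $E\cup\neg U$ for all $u\in U$.

**Proposition 18.** *The lower bound of Theorem 17, in its form for the weaker requirement, also holds with loop checking.*

For gap-free operators there is no such separation.

**Theorem 19.** *If a determinate system of size $m$ computes a gap-free operator, then so does a code of size polynomial in $m+N$.*

*Proof.* Take a selector of polynomial size $s$ from Theorem 16. For each $A$, its choices define a lexicographic tree. We build a three-valued circuit that walks down this tree.

Let $n=|\Sigma|$. Layer $t<n$ holds the characteristic vector of a node $S_t$, starting from $S_0=\emptyset$. It also holds a copy of the selector applied to $S_t$, with outputs $\sigma_{t,y}$. The next node adds $\gamma(y)+y$ to $S_t$ under the condition $(\sigma_{t,y}\vee\sigma_{t,\bar y})\wedge y$, where $y$ is read from the circuit's input. Put
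$$r_t=\bigwedge_y(\neg\sigma_{t,y}\vee y\vee\bar y),\qquad b_{t,u}=\sigma_{t,\neg u}\vee(u\text{ is decided in }S_t),$$
$$h_{t,u}=\sigma_{t,u}\vee\Big(\neg b_{t,u}\wedge\big((r_t\wedge h_{t+1,u})\vee\neg r_t\big)\Big).$$
Let $h_{n,u}$ be false, and take $f_u=h_{0,u}$. The circuit has size $O(N(s+N))$.

On an input state $S$, the walk visits nodes $S_0,\dots,S_k\subseteq S$. It ends at a world, or at the first node whose preferred literal is undecided in $S$. These nodes and their selector outputs are computed with Boolean values, since undefined inputs have so far been conjoined with false.

For $t<k$, $r_t$ is true. If $S_k$ is not a world, $r_k$ is undefined, and so is $(r_k\wedge h)\vee\neg r_k$ for every value of $h$. Consequently $f(S)$ consists of:

- the preferred literals of the visited nodes;
- the literals $\neg u$ for the remaining atoms $u$ decided in $S_k$.

If $S$ is not a world, exactly one member of $f(S)$ is undecided in $S$. It is an anchor of $S_k\subseteq S$, so it belongs to $C(S)$. This gives (ii) and (iii) of Lemma 11.

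For (i), suppose $u$ is the preferred literal at $S_t$ and $v\in\Sigma$ clashes with $u$. Then $\neg v\in S_t$. The positive literal $v$ was not preferred earlier, since that would require $\neg u\in S_t$. So $\neg v\in f(S)$. Lemma 11 completes the proof. ∎

## 6. Discussion: weak permission and gaps

In DDL, $l$ is weakly permitted when $\neg\mathrm O{\sim}l$ is derived. In IOL, negative permission only requires that the prohibition be absent [19]. The two definitions are identified in [11], but refutation and absence coincide only where the code leaves no gap.

The difference cannot be removed by a better encoding. In Example 2, take $\Sigma=\{u,v\}$, where $u$ and $v$ are the two prohibitions. The policy requires
$$C(\emptyset)=\{\neg u,\neg v\},\qquad v\in C(\{u\}),\qquad u\in C(\{v\}).$$
The empty state has no anchor. By Theorem 7 and Proposition 10, no code computes such an operator.

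Some gaps cannot be closed in any way, whether by permitting or by prohibiting.

**Proposition 20.** *There is a code with three rules and operator $C$ such that no gap-free operator $C'$ computed by a code satisfies $C(F)\subseteq C'(F)$ for all $F$.*

*Proof.* Let $V=\emptyset$ and $\Sigma=\{u_0,u_1,u_2\}$, with $u_i=\mathrm O\neg a_i$ and indices modulo 3. Take the rules
$$u_i,\ \neg u_{i+2}\Rightarrow_{\mathrm O}\neg a_{i+1}.$$
The fact $u_i$ discards the rule for $u_{i+2}$, which makes the rule for $u_{i+1}$ applicable. So $C(\{u_i\})$ is the world $W_i=\{u_i,u_{i+1},\neg u_{i+2}\}$.

If $C'$ existed, Theorem 14 would give a linear order in which $W_i$ is the best world containing $u_i$. Since $u_{i+1}\in W_i$, each $W_{i+1}$ would be strictly better than $W_i$. This is a cycle. ∎

The restriction to literal heads in Definition 5 also matters. For non-clashing $u$ and $v$, the pairs $(\top,\neg u\wedge\neg v)$ and $(\top,u\leftrightarrow v)$ have a one-element outfamily in every situation, and they realise Example 2. Full constrained IOL is thus more expressive than DDL, even when its output is unique and gap-free.

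Finally, determinate systems provide a linear-time alternative to DDL, but determinacy is a semantic property that must be proved for each system. For a code, it is enough to check that the priorities are acyclic. Theorem 17 shows that this convenience can have an exponential price.

## 7. Summary and related work

We have identified the corrected logic of [11] with the sceptical part of a linear-time fragment of constrained IOL. The translation into IOL is linear. The translation back is polynomial for gap-free operators and can be exponential otherwise. The results concern finite codes without strict rules. The separation uses modal facts as inputs, and we claim none for plain facts alone.

Theorem 7 follows the approach of the embeddings of non-modal Defeasible Logic in [1, 3]. Lemma 6 is the literal case of the connection between outfamilies and normal default extensions in [18]. The elimination of priorities and defeaters goes back to [2], and comparison under added facts with hidden symbols to [15]. What we add is the exact converse, its cost, and the preference semantics. Parent [22] embeds a preference-based logic into constrained IOL, but that logic is not DDL.

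Cumulativity is studied in general in [14], and for Defeasible Logic in [5]. Zhang [23] represents every cumulative consequence relation by normal defaults with unique extensions, using a freely chosen consistency predicate on additional tokens. The replay argument for cumulativity in Proposition 10 is standard in that setting. With classical consistency of literals, anchors are needed as well.

Lexicographic trees come from preference learning [6]. Modal facts behave much like interventions, and a link between interventions and best-world semantics is known for acyclic causal models [10]. Theorem 14 allows cyclic dependencies among rules and derives the order from the absence of gaps.

Succinctness gaps between non-monotonic formalisms often rest on complexity assumptions [7]. The use of monotone circuits to limit propagation-based reasoning has precedents in constraint decompositions [4] and hazard-free circuits [13]. The circuit lower bound itself is due to [8]. The normal form in Theorem 12 is a version of the one for regular ternary functions [20]. The snapshots of Theorem 16 resemble the repeated sampling of masking registers in [9], although here there is no clock and consistency alone arbitrates.

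## A. Appendix

**Proof of Lemma 4.**

1. The condition $\varphi_u$ is a positive Boolean combination of statements that an occurrence is applicable or discarded. The condition $\varphi_{\neg u}$ exchanges conjunction with disjunction, and "applicable" with "discarded". By induction on the formula, some occurrence is applicable at one of $S,T$ and discarded at the other. Its requirements on $A$ hold, so a required modal literal lies in one set and its complement in the other.

2. Suppose $\varphi_{\mathrm Ol}$ holds. Among the applicable O-occurrences for $l$, choose $r$ maximal under the transitive closure of $>$. Every occurrence $s>r$ for ${\sim}l$ is discarded, since otherwise an applicable O-occurrence $t>s$ for $l$ would contradict maximality. Thus $r$ witnesses both $\varphi_{\neg\mathrm O{\sim}l}$ and $\varphi_{\neg\mathrm P{\sim}l}$.

   If $\varphi_{\mathrm Pl}$ holds, choose $r$ maximal among all applicable occurrences for $l$. By the same argument, every O-occurrence $s>r$ for ${\sim}l$ is discarded. So $r$ witnesses $\varphi_{\neg\mathrm O{\sim}l}$.

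3. Build the extension one literal at a time from the consistent set $\langle F\rangle$. Suppose $x$ is to be added to a consistent stage containing $\bar x$. Then $\bar x\notin\langle F\rangle$, so $\varphi_{\bar x}$ held earlier and still holds. This contradicts Part 1.

   Next let $u$ belong to the extension and clash with $v$. If $u\in F$, then $\neg v\in\langle F\rangle$. Otherwise $\varphi_u$ holds and $\neg u\notin\langle F\rangle$, so $v\notin F$. Part 2 then yields $\neg v$.

4. The gates for applicability and discarding at one position of a head extend those for the preceding position by constantly many wires. The proof conditions use each occurrence, and each superior pair of opposed occurrences, a bounded number of times. All tests are positive in the stated inputs. Tests for plain facts outside $V$ are constants. ∎

**Proof of Lemma 6.** For $H\subseteq G$, let $S_H$ be the closure of the input under the pairs of $H$, applied without regard to consistency. A consistent set of literals entails no further literals. So the output of $H$ is the classical closure of $S_H$ if $S_H$ is consistent, and is inconsistent otherwise. In the first case $S_H$ is reached by a run, which extends to a complete run.

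Let $S$ be the result of a complete run. Let $H$ consist of the pairs $(B,x)$ with $B\not\subseteq S$ or $x\in S$. Then $S_H=S$. Every other pair has $B\subseteq S$ and $\bar x\in S$, so $H$ is maximal with consistent output.

It remains to exclude $S\subsetneq S'$ for results of two complete runs. Consider the first step of the run for $S'$ that adds some $x\notin S$. Its body is included in $S$, so completeness gives $\bar x\in S\subseteq S'$, a contradiction.

For the time bound, keep for each pair a counter of missing body literals. Queue the pair when its counter reaches zero. When the pair leaves the queue, add its head if that is still undecided. Each literal written in the system is processed a bounded number of times. ∎

**Proof of Lemma 11.** Take a fresh atom $g$ for each gate, with the following rules.

| Gate $g$ | Rules |
|---|---|
| input $u\in\Sigma$ | $u\Rightarrow_{\mathrm P}g$ |
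| input $[l]$ | $l\Rightarrow_{\mathrm P}g$ |
| $\neg h$ | $\neg\mathrm Ph\Rightarrow_{\mathrm P}g$ |
| $h_1\wedge\dots\wedge h_k$ | $\mathrm Ph_1,\dots,\mathrm Ph_k\Rightarrow_{\mathrm P}g$ |
| $h_1\vee\dots\vee h_k$ | $\mathrm Ph_i\Rightarrow_{\mathrm P}g$ for each $i$ |
| $\bot$ | $\mathrm Pg\Rightarrow_{\mathrm P}g$ |

For each $u=\Box l\in\Sigma$, with output gate $g_u$, add $\mathrm Pg_u\Rightarrow_\Box l$.

No rule opposes a gate atom. So $\mathrm Pg$ is derived when one of its rules is applicable, and $\neg\mathrm Pg$ when all are discarded. Hold the $\Sigma$-part fixed at a state $S$ and close under these steps. By induction on the circuit, $\mathrm Pg$ is obtained exactly when $g$ is true, and $\neg\mathrm Pg$ exactly when $g$ is false.

At that point $\varphi_u$ says that $g_u$ is true and that $g_v$ is false for every $v\in\Sigma$ clashing with $u$. Likewise $\varphi_{\neg u}$ says that $g_u$ is false or some such $g_v$ is true. By (i), these conditions are equivalent to $u\in f(S)$ and $\neg u\in f(S)$ respectively. No other modal atoms occur in antecedents.

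Consider the sequence
$$S_0=F,\qquad S_{i+1}=F\cup\{x\in f(S_i):\bar x\notin F\}.$$
Each term is a state. It has no complementary pair by (i). If $u\in f(S_i)$ and $\neg u\notin F$, then no atom clashing with $u$ is in $F$, so the guard of $u$ is retained too. The sequence increases, because three-valued circuits are monotone in information. By the preceding paragraph, its limit $S$ is the $\Sigma$-part of the extension.

A literal of $S_{i+1}\setminus S_i$ is undecided in $S_i$. By (ii) and cumulativity, induction gives $S_i\subseteq C(F)$. At the limit, $f(S)$ contains no literal undecided in $S$. By (iii), $S=C(S)=C(F)$. ∎

**Proof of Proposition 18.** We first check that Lemma 4(3) survives. Suppose $\neg U$ is to be added to a consistent stage $S$ that meets $U$. Let $u$ be the first atom of $U$ to have been derived, and let $S'$ be the stage just before it. Then $\varphi_u$ holds at $S'$ and $\varphi_{\neg u}$ holds at $S\cup\neg U$. By Lemma 4(1), $S'$ contains the complement of a member of $S\cup\neg U$. This is impossible, since $S$ is consistent and $S'\cap U=\emptyset$.

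After a loop-checking step, $\varphi_{\neg u}$ holds for each literal $\neg u$ added. The rest of the proof of Lemma 4(3) is therefore unchanged.

In the proof of Theorem 17, now also close $E'(z)$ under the loop-checking steps with $U\cap\Sigma_n=\emptyset$. Such a set $U$ is disjoint from $F_z$, so $E'(z)\subseteq E(z)$. Equality holds if $E(z)\cap Z=\emptyset$. Thus the matching criterion remains valid.

At a stage $S$, the largest admissible $U$ is the greatest fixed point of the monotone map
$$U\mapsto\{u\notin\Sigma_n:\varphi_{\neg u}\text{ holds at }S\cup\neg U\}.$$
It is computed from the top in $O(m)$ rounds of the circuit of Lemma 4(4). Hence matching has a monotone circuit of size $O(m^3)$, and the same bound follows. ∎
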